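# With Few Particles, Reweighted Wake-Sleep Minimizes the Other KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted wake-sleep (RWS) and its relatives fit a distribution $q$ to a target $p$ by stochastic gradient descent with self-normalized importance weights. They are designed to minimize the inclusive divergence $\mathrm{KL}(p\|q)$ or an $\alpha$-divergence. With a fixed number $K$ of particles their gradient estimators are biased, and it has been open where the iterates go. Geffner and Domke (2021) observed in experiments that, in high dimension, they end up near the minimizer of the *exclusive* divergence $\mathrm{KL}(q\|p)$.

We prove this for Gaussian $q$ with clipped scale and for every $1$-strongly log-concave, $\kappa$-smooth target on $\mathbb R^d$. For every $K\ge2$, RWS comes within squared Wasserstein distance $O(\kappa^2\log(K\kappa d))$ of the exclusive minimizer in polynomially many steps. For the IWAE, Rényi and sticking-the-landing estimators the bound is $O(\kappa^2\log K)$ in every dimension. On an explicit target, $e^{\Theta(d)}$ particles are necessary and sufficient for RWS to approach the inclusive minimizer. Following the Biased ABC framework, the proofs bound an inner product with the mean update instead of the norm of the bias.

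## 1 Introduction

Importance-weighted gradient methods are widely used to approximate a density known only up to a constant. The wake phase of RWS (Bornschein and Bengio, 2015; Le et al., 2019) draws $K$ particles from the current approximation, weights them, and increases their weighted log-likelihood. Moment-matching adaptive importance sampling uses the same weighted averages (Cappé et al., 2008). So do importance weighted autoencoders (IWAE; Burda et al., 2016) and Rényi variational inference (Li and Turner, 2016).

These methods are meant to correct the tendency of standard variational inference to underestimate spread. However, self-normalization biases their gradients, and their usual justification lets $K\to\infty$. Geffner and Domke (2021) studied fixed $K$ empirically. They found that the solutions are strongly pulled toward the standard variational solution, and that removing this effect in high dimension takes impractically many particles. To our knowledge, neither finding has been proved for a general class of targets.

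In this work we prove both. The target is a probability density $p\propto e^{-V}$ on $\mathbb R^d$.

**Assumption 1.** The function $V$ is differentiable and $\nabla V$ is $\kappa$-Lipschitz, where $\kappa\ge1$.

The approximation is $q_\theta=\mathcal N(m,S^2)$, where $\theta=(m,S)$ and $S$ is symmetric. We use the norm $\|\theta\|^2=\|m\|^2+\|S\|_F^2$. For $Z\sim\mathcal N(0,I)$ and $\Delta=(u,U)$,

$$\mathbb E\|u+UZ\|^2=\|\Delta\|^2. \tag{1}$$

In particular, the Wasserstein distance satisfies $W_2(q_\theta,q_{\theta'})\le\|\theta-\theta'\|$.

Let $\mathcal L$ be the space of all symmetric matrices, of diagonal matrices, or of multiples of $I$. These give the full-covariance, mean-field and isotropic families. For $R\in(0,\infty]$, put

$$\Theta=\{(m,S):\ \|m\|\le R,\ S\in\mathcal L,\ \kappa^{-1/2}I\preceq S\preceq I\}.$$

Clipping the scale is common in the theory of Gaussian variational inference (Lambert et al., 2022; Domke et al., 2023). By rescaling $x$ and enlarging $\kappa$, the allowed range can cover any compact interval of positive scales.

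> **Algorithm 1** (SGD with a self-normalized estimator)
>
> **Input:** $\theta^0\in\Theta$, number of particles $K\ge2$, stepsizes $\gamma_t>0$.
>
> For $t=0,1,2,\dots$:
> 1. Draw independent $Z_1,\dots,Z_K\sim\mathcal N(0,I)$.
> 2. Form an estimator $g(\theta^t)$ as in Section 2.
> 3. Set $\theta^{t+1}=\Pi_\Theta(\theta^t-\gamma_tg(\theta^t))$, where $\Pi_\Theta$ is the Euclidean projection.

We measure the iterates against the exclusive divergence

$$f(\theta)=\mathrm{KL}(q_\theta\|p)=\mathbb EV(m+SZ)-\log\det S+\text{const}.$$

A point $\theta\in\Theta$ is a *fixed point* if $\langle\mathbb Eg(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. Stepsizes are *Robbins–Monro* if $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Throughout, $n=d+\log K$.

## 2 Sources of bias

Up to a constant, the log importance weight $\log(p/q_\theta)$ at $m+Sz$ is

$$a(z)=-V(m+Sz)+\tfrac12\|z\|^2 .$$

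The self-normalized weights are $\bar w_i=e^{a(Z_i)}/\sum_je^{a(Z_j)}$. Define

$$F^{\rm tot}(z)=\nabla V(m+Sz),\qquad F^{\rm path}(z)=\nabla V(m+Sz)-S^{-1}z .$$

The estimators are built from three vectors, which we specify by their inner products with $\Delta=(u,U)$:

$$\begin{aligned}
\langle\psi(z),\Delta\rangle&=\langle S^{-1}z,u+Uz\rangle-\operatorname{tr}(S^{-1}U),\\
\langle G^{\rm tot}(z),\Delta\rangle&=\langle F^{\rm tot}(z),u+Uz\rangle-\operatorname{tr}(S^{-1}U),\\
\langle G^{\rm path}(z),\Delta\rangle&=\langle F^{\rm path}(z),u+Uz\rangle .
\end{aligned}$$

Here $\psi(z)$ is the score $\nabla_\theta\log q_\theta(x)$ at $x=m+Sz$. The other two are the total and path versions of the reparameterization gradient. Both versions satisfy $\mathbb EG(Z)=\nabla f(\theta)$ and $\mathbb EF(Z)=\nabla_mf(\theta)$.

**Definition 1 (RWS estimator).** $g(\theta)=-\sum_{i=1}^K\bar w_i\,\psi(Z_i)$.

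This estimates $\nabla_\theta\mathrm{KL}(p\|q_\theta)$ and uses only values of $V$.

**Definition 2 (Pathwise estimators).** $g(\theta)=\sum_{i=1}^K\omega_iG(Z_i)$, where $G\in\{G^{\rm tot},G^{\rm path}\}$. The weights are any measurable functions of $(\theta,Z_1,\dots,Z_K)$ with $\omega_i\ge0$ and $\sum_i\omega_i=1$.

| Estimator | $G$ | $\omega_i$ |
|---|---|---|
| IWAE (Burda et al., 2016) | total | $\bar w_i$ |
| Rényi bound (Li and Turner, 2016) | total | $\propto\bar w_i^{\alpha}$ |
| Monte Carlo $\chi^2$ upper bound (Dieng et al., 2017), up to sign | total | $\propto\bar w_i^{2}$ |
| Sticking the landing (Roeder et al., 2017; Finke and Thiery, 2019) | path | $\bar w_i$ |

*Table 1: Examples of pathwise estimators. Our results concern the update with the sign in Definition 2.*

Doubly reparameterized estimators (Tucker et al., 2019) have the same means as the estimators they replace. Our statements on fixed points therefore cover them too. They also cover the points of $\Theta$ at which Gaussian moment matching is stationary in expectation, since these are fixed points of RWS.

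## 3 Contributions

We compare each estimator with the gradient of $f$, although none of them was designed to estimate it.

- **Alignment.** We prove inequalities of Biased ABC type for the estimators of Section 2 and every $K\ge2$ (Theorem 1). They need no moment bound on the importance weights.

- **General smooth targets.** Without convexity, every fixed point is close to an approximately stationary point of $f$. The algorithm reaches such a point in polynomial expected time (Theorem 2).

- **Strongly log-concave targets.** From any starting point, the iterates converge to a ball around the exclusive minimizer. Its squared radius is $O(\kappa^2\log(K\kappa d))$ for RWS and $O(\kappa^2\log K)$ for pathwise estimators (Theorem 3).

- **The number of particles.** On an explicit target, RWS needs $e^{\Theta(d)}$ particles to approach the inclusive minimizer. Hence the $\log K$ in its radius cannot be improved (Theorem 4).

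- **Realizable targets.** In an exponential family containing $p$, RWS converges exactly to $p$ for every $K\ge2$, with mean squared error $O(1/T)$ (Theorem 5).

The results have limits. Theorems 1–4 concern Gaussian families with clipped scale and a fixed target, so they do not cover joint training of a generative model. We do not know whether the factor $\kappa^2$, or the $\log d$ for RWS, is necessary. The numerical constants are large and have not been optimized.

## 4 Existing analyses of self-normalized estimators

**Small bias.** Self-normalized importance sampling has bias $O(1/K)$, with a constant governed by moments of the weights (Agapiou et al., 2017). Surendran et al. (2024) prove nonasymptotic bounds for biased stochastic approximation and use bias estimates of this kind, with a growing sample size. However, accurate importance sampling typically takes about $e^{\mathrm{KL}(p\|q)}$ particles (Chatterjee and Diaconis, 2018). For product targets outside the family, this is exponential in $d$.

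**Other algorithms.** Naesseth et al. (2020) and McNamara et al. (2024) document the harm done by the bias of RWS. They replace its estimator by ones based on Markov chains or sequential Monte Carlo.

**Weight collapse.** In high dimension a single normalized weight tends to dominate (Bengtsson et al., 2008). Geffner and Domke (2021) connect their observations to this effect. The closest theory known to us is by Daudel et al. (2023). For exactly or approximately log-normal weights, they show that the value of the importance-weighted Rényi bound reduces asymptotically to the evidence lower bound unless $K$ grows very fast. Daudel and Roueff (2024) study the asymptotics of the corresponding gradient estimators. These works describe bounds and estimators at given parameters, whereas we locate the iterates.

## 5 New approach: alignment with the exclusive divergence

### 5.1 Brief history

Demidovich et al. (2023) analyze biased SGD on an objective $h$ under their Biased ABC assumption:

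$$\langle\nabla h,\mathbb Eg\rangle\ge b\|\nabla h\|^2-c,\qquad \mathbb E\|g\|^2\le2A(h-h^*)+B\|\nabla h\|^2+C .$$

Their key observation is that the first inequality is weaker than a bound on $\|\mathbb Eg-\nabla h\|$. The following claim shows why this matters for RWS.

**Claim 1.** For every target, every dimension and every $\theta\in\Theta$, the RWS estimator satisfies $\|\mathbb Eg(\theta)\|\le7\sqrt\kappa\log K$.

For product targets, the gradients of both KL divergences typically have norm of order $\sqrt d$. When $\log K\ll\sqrt d$, the bias is then essentially the whole gradient, whichever divergence we use. The mean update can still point in a useful direction.

We use two further known ideas. Selecting one of $K$ samples changes its law by at most $\log K$ in relative entropy, which limits the resulting bias (Russo and Zou, 2016; Mroueh, 2024). Also, Tucker et al. (2019) rewrite the mean of the RWS estimator using path derivatives with weights $\bar w_i(1-\bar w_i)$.

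The difficulty is that weight collapse makes these last weights nearly zero on most draws. We show by Gaussian isoperimetry that their expected sum is at least inverse polynomial. It enters the radius only through its logarithm.

### 5.2 The alignment theorem

**Theorem 1.** Let Assumption 1 hold, let $\theta\in\Theta$, and let $\ell\ge\kappa$ be a Lipschitz constant of $F^{\rm tot}$ and $F^{\rm path}$. Let $\Delta=(u,U)$ have norm $D$. Suppose that, for some $\lambda\in(0,\ell]$,

$$\|U\|_{\rm op}\le1,\qquad\langle\nabla f(\theta),\Delta\rangle\ge\lambda D^2,\qquad\|\nabla_mf(\theta)\|\le\ell D. \tag{2}$$

Put $\chi=\ell/\lambda$.

(i) Every pathwise estimator satisfies $\mathbb E\|g\|^2\le\ell^2(3\sqrt nD+15n)^2$. If $D^2\ge72\chi^2\log K$, then

$$\langle\mathbb Eg,\Delta\rangle\ge\tfrac12\lambda D^2 .$$

(ii) The RWS estimator satisfies $\mathbb E\|g\|^2\le82\kappa n^2$. If $D^2\ge288\chi^2\log(25K\ell\chi\sqrt d)$, then

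$$\langle\mathbb Eg,\Delta\rangle\ge\frac{D^2}{18\chi(\sqrt d+D)} .$$

## 6 Convergence with a fixed number of particles

### 6.1 General smooth case

We measure stationarity as Davis and Drusvyatskiy (2019) do. For $\theta\in\Theta$, let

$$\hat\theta=\arg\min_{\theta'\in\Theta}\{f(\theta')+\kappa\|\theta'-\theta\|^2\}.$$

The optimality condition gives $\operatorname{dist}(0,\nabla f(\hat\theta)+N_\Theta(\hat\theta))\le2\kappa\|\theta-\hat\theta\|$, where $N_\Theta$ is the normal cone.

**Theorem 2.** Let Assumption 1 hold and let $R=\infty$. Put $\rho^2=648\log K$ for a pathwise estimator, and $\rho^2=2592\log(225K\kappa\sqrt d)$ for RWS.

(i) Every fixed point satisfies $\|\theta-\hat\theta\|<\rho$.

(ii) With a constant stepsize $\gamma\le1/(6000\kappa n^2\sqrt d)$, the first time $\tau$ at which $\|\theta^t-\hat\theta^t\|<\rho$ satisfies

$$\mathbb E\tau\le\frac{\sqrt d\,f(\theta^0)}{\kappa\gamma}.$$

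### 6.2 Strongly log-concave case

**Assumption 2.** The function $V$ is $1$-strongly convex.

After rescaling, Assumptions 1 and 2 cover every smooth, strongly log-concave target with condition number $\kappa$.

Let $\theta^*=(m^*,S^*)$ minimize $f$ over all $m\in\mathbb R^d$ and all positive definite $S\in\mathcal L$. Lemma 1 shows that $S^*$ lies in the clipping range. The scale of the inclusive minimizer does too, because $\kappa^{-1}I\preceq\operatorname{Cov}_p\preceq I$ by the Cramér–Rao and Brascamp–Lieb inequalities. Thus clipping excludes neither solution.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\|m^*\|\le R<\infty$. Take $\rho,\beta,C$ from Table 2.

(i) Every fixed point satisfies $\|\theta-\theta^*\|<\rho$.

(ii) With Robbins–Monro stepsizes, $\limsup_t\|\theta^t-\theta^*\|\le\rho$ almost surely.

(iii) With $\gamma_t=1/(\beta(t+2))$, for every $T\ge1$,

$$\mathbb E\big(\|\theta^T-\theta^*\|-\rho\big)_+^2\le\frac{C}{\beta^2(T+1)} .$$

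| Estimator | $\rho^2$ | $\beta$ | $C$ |
|---|---|---|---|
| Pathwise | $72\kappa^2\log K$ | $1/2$ | $441\kappa^2(n+R^2)^2$ |
| RWS | $288\kappa^2\log(25K\kappa^2\sqrt d)$ | $1/(36\kappa(\sqrt d+R))$ | $82\kappa n^2$ |

*Table 2: Constants in Theorem 3.*

For example, take $K=2$ and $R=O(\sqrt d)$. Then $O(\kappa d^3)$ evaluations of $V$ suffice for RWS to reach

$$\mathbb EW_2^2(q_{\theta^T},q_{\theta^*})=O(\kappa^2\log(2\kappa d)).$$

By Lemma 1, its expected excess exclusive divergence is then $O(\kappa^3\log(2\kappa d))$.

### 6.3 How many particles does the intended objective need?

Let $v(t)=t^2/2$ for $t\ge0$ and $v(t)=2t^2$ for $t<0$. The potential $V(x)=\sum_jv(x_j)$ satisfies Assumptions 1 and 2 with $\kappa=4$. Let $\theta^{\rm inc}$ minimize $\mathrm{KL}(p\|q_\theta)$ over all Gaussians.

**Theorem 4.** Run Algorithm 1 on this target with $R=\sqrt d$, any of the three families, and Robbins–Monro stepsizes. Then $\theta^{\rm inc}\in\Theta$, and there are absolute constants $c_1,c_2,d_0>0$ with the following properties.

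(i) If $d\ge d_0$ and $K\le e^{c_1d}$, then for RWS and for every pathwise estimator, almost surely,

$$\liminf_{t\to\infty}\ \mathrm{KL}(p\|q_{\theta^t})-\mathrm{KL}(p\|q_{\theta^{\rm inc}})\ge\frac d{50000}.$$

(ii) If $K\ge e^{32d}$, then for RWS, almost surely,

$$\limsup_{t\to\infty}\|\theta^t-\theta^{\rm inc}\|\le c_2K^{-1/64}\log K .$$

The proof shows that $\|\theta^{\rm inc}-\theta^*\|\ge\sqrt d/64$. With $K=\lceil e^{32d}\rceil$ and $d$ large, the limit points of RWS are therefore at squared distance $\Omega(\log K)$ from $\theta^*$. So the $\log K$ in the RWS radius cannot be replaced by $o(\log K)$.

The same obstruction holds for $\alpha$-divergences.

**Claim 2.** Fix $\alpha\in(0,1)$ and let $d$ be even. Let $p$ be a centered Gaussian whose precision has eigenvalues $1$ and $4$, each with multiplicity $d/2$. In the isotropic family, the maximizer $\theta^\alpha$ of $\int p^\alpha q_\theta^{1-\alpha}$ lies in $\Theta$. It satisfies $\|\theta^\alpha-\theta^*\|=c_\alpha\sqrt d$, where $c_\alpha>0$ does not depend on $d$.

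By Theorem 3, a pathwise method can have a limit point within $c_\alpha\sqrt d/2$ of $\theta^\alpha$ only if $K=e^{\Omega(d)}$.

### 6.4 Realizable case

When the family contains $p$, the two divergences have the same minimizer. Le et al. (2019) note that the bias should not disturb this fixed point. We show that it is globally attracting.

Let $q_\eta\propto e^{\langle\eta,\phi\rangle}$ be a minimal exponential family on any sample space. Let $\mathcal H$ be a compact convex subset of the interior of its natural parameter space, with diameter $D_0>0$. In natural parameters, RWS draws independent $X_1,\dots,X_K\sim q_{\eta^t}$ and sets

$$\eta^{t+1}=\Pi_{\mathcal H}\Big(\eta^t+\gamma_t\sum_i\bar w_i\big(\phi(X_i)-\mathbb E_{\eta^t}\phi\big)\Big),\qquad\bar w_i\propto\frac{p(X_i)}{q_{\eta^t}(X_i)} .$$

Define

$$\sigma_0=\tfrac12\min_{\eta\in\mathcal H,\,\|e\|=1}\mathbb E_\eta|\langle e,\phi(X_1)-\phi(X_2)\rangle|,\qquad
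\beta=\frac{\log\cosh(\sigma_0D_0)}{D_0^2},\qquad
C=K\max_{\eta\in\mathcal H}\operatorname{tr}\operatorname{Cov}_\eta\phi .$$

**Theorem 5.** Let $p=q_{\eta^*}$ with $\eta^*\in\mathcal H$, and let $K\ge2$. Then $\beta>0$, and $\eta^t\to\eta^*$ almost surely for Robbins–Monro stepsizes. With $\gamma_t=1/(\beta(t+2))$, for every $T\ge1$,

$$\mathbb E\|\eta^T-\eta^*\|^2\le\frac C{\beta^2(T+1)} .$$

## Appendix A: Auxiliary facts

Let $Z$ be a standard Gaussian vector of any dimension. Besides Gaussian integration by parts, we use four published results.

- **(F1) Poincaré inequality** (Boucheron et al., 2013). If a real function $h$ is $\ell$-Lipschitz, then $\operatorname{Var}h(Z)\le\ell^2$. Hence $\operatorname{Cov}F(Z)\preceq\ell^2I$ for an $\ell$-Lipschitz vector field $F$.
- **(F2) Maurey–Pisier inequality** (Pisier, 1986). For a bounded $C^1$ function $h$, we have $\mathbb E|h(Z)-\mathbb Eh(Z)|\le\sqrt{\pi/2}\ \mathbb E\|\nabla h(Z)\|$.
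- **(F3) Transportation inequality** (Talagrand, 1996). For every probability measure $\nu$, there is a coupling of $Z'\sim\nu$ with $Z$ such that $\mathbb E\|Z'-Z\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$.
- **(F4) Almost supermartingales** (Robbins and Siegmund, 1971). Suppose nonnegative adapted sequences satisfy $\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t-Y_t+\epsilon_t$, with deterministic summable $\epsilon_t\ge0$. Then almost surely $X_t$ converges and $\sum Y_t<\infty$.

The properties of $f$ in the next lemma are standard (Domke, 2020; Lambert et al., 2022). We include the proof for completeness.

**Lemma 1.** Let Assumption 1 hold.

(a) On $\Theta$, the map $\nabla_mf$ is $\kappa$-Lipschitz, $\nabla f$ is $2\kappa$-Lipschitz, and $f+\frac\kappa2\|\cdot\|^2$ is convex. Both fields $F$ are $2\kappa$-Lipschitz.

(b) If Assumption 2 also holds, then $f$ is $1$-strongly convex, both fields $F$ are $\kappa$-Lipschitz, and $\kappa^{-1/2}I\preceq S^*\preceq I$.

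*Proof.* Put $f_0(\theta)=\mathbb EV(m+SZ)$. By the isometry (1), $f_0$ inherits the smoothness and the strong convexity of $V$. The function $-\log\det S$ is convex, and on $\Theta$ we have $\|S^{-1}-S'^{-1}\|_F\le\kappa\|S-S'\|_F$. This proves the claims about $f$.

Since $\|S\|_{\rm op}\le1$, the field $F^{\rm tot}$ is $\kappa$-Lipschitz and $F^{\rm path}$ is $(\kappa+\sqrt\kappa)$-Lipschitz. The Jacobian of $F^{\rm path}$ is almost everywhere $(\nabla^2V-S^{-2})S$. Under Assumption 2, both $\nabla^2V$ and $S^{-2}$ have spectra in $[1,\kappa]$, so this Jacobian has norm at most $\kappa-1$.

The minimizer $\theta^*$ exists because $f$ is strongly convex and tends to infinity as $S$ becomes singular. Let $P$ be the spectral projector of $S^*$ for an eigenvalue $s$. Then $P\in\mathcal L$. Stationarity in the direction $(0,P)$ and integration by parts give

$$s\operatorname{tr}\big(P\,\mathbb E\nabla^2V(m^*+S^*Z)\big)=\operatorname{tr}(P)/s .$$

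Therefore $1\le s^{-2}\le\kappa$. ∎

**Lemma 2.** Let $M=\max_{i\le K}\|Z_i\|$. Then $\mathbb E(1+M^2)^2\le81n^2$.

*Proof.* We have $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$. Markov's inequality and a union bound give

$$\mathbb P\big(M^2>4\log K+2d\log2+4t\big)\le e^{-t}.$$

Hence $\|1+M^2\|_{L^2}\le1+4\log K+2d\log2+4\sqrt2\le9n$. ∎

## Appendix B: Key lemmas

Let $\omega_i\in[0,1]$ be functions of $Z_1,\dots,Z_K$ with $b=\mathbb E\sum_i\omega_i>0$. Define

$$\nu(A)=\frac1b\,\mathbb E\sum_i\omega_i\mathbf 1\{Z_i\in A\},\qquad\delta=\sqrt{2\log(K/b)} . \tag{3}$$

Then $\nu$ is a probability measure, and $\mathbb E\sum_i\omega_ih(Z_i)=b\,\mathbb E_\nu h$ for integrable $h$.

**Lemma 3 (Effect of reweighting).** Let $F$ be $\ell$-Lipschitz, and let $\Delta=(u,U)$ have norm $D$. Suppose $\|U\|_{\rm op}\le1$ and $\|\mathbb EF(Z)\|\le\ell D$. For $H(z)=\langle F(z),u+Uz\rangle$,

$$|\mathbb E_\nu H-\mathbb EH(Z)|\le(1+\sqrt2)\ell\delta D+\ell\delta^2, \tag{4}$$

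$$\mathbb E_\nu\|F\|\le\ell(D+\sqrt d+\delta). \tag{5}$$

*Proof.* Since $\omega_i\le1$, the density of $\nu$ with respect to $\mathcal N(0,I)$ is at most $K/b$. So the relative entropy is at most $\log(K/b)$. By (F3), there is a coupling with $Z'\sim\nu$ and $\mathbb E\|Z'-Z\|^2\le\delta^2$. Expand

$$\begin{aligned}
H(Z')-H(Z)={}&\langle F(Z')-F(Z),u+UZ\rangle+\langle UF(Z),Z'-Z\rangle\\
&+\langle F(Z')-F(Z),U(Z'-Z)\rangle .
\end{aligned}$$

By Cauchy–Schwarz and (1), the first term has mean absolute value at most $\ell\delta D$. The third has mean absolute value at most $\ell\delta^2$. For the second, (F1) gives

$$\mathbb E\|UF(Z)\|^2=\|U\,\mathbb EF(Z)\|^2+\operatorname{tr}\big(U\operatorname{Cov}(F(Z))U\big)\le\ell^2D^2+\ell^2\|U\|_F^2\le2\ell^2D^2 .$$

Its mean absolute value is thus at most $\sqrt2\,\ell\delta D$, which proves (4).

For (5), the coupling gives $\mathbb E\|F(Z')\|\le\mathbb E\|F(Z)\|+\ell\delta$. By (F1), $\mathbb E\|F(Z)\|\le\ell D+\ell\sqrt d$. ∎

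The next identity is due to Tucker et al. (2019).

**Lemma 4.** With $\omega_i=\bar w_i(1-\bar w_i)$, the RWS estimator satisfies

$$\mathbb Eg=\mathbb E\sum_i\omega_iG^{\rm path}(Z_i).$$

*Proof.* Put $\xi(z)=S^{-1}(u+Uz)$, so that $\langle\psi(z),\Delta\rangle=\langle z,\xi(z)\rangle-\operatorname{div}\xi(z)$. Since $\nabla a=-SF^{\rm path}$, we have $\nabla_{z_i}\bar w_i=-\omega_iSF^{\rm path}(Z_i)$.

The function $\bar w_i$ is bounded and $C^1$, and its gradient grows at most linearly. Integration by parts in $Z_i$ gives

$$\mathbb E[\bar w_i\langle\psi(Z_i),\Delta\rangle]=\mathbb E\langle\nabla_{z_i}\bar w_i,\xi(Z_i)\rangle=-\mathbb E[\omega_i\langle F^{\rm path}(Z_i),u+UZ_i\rangle].$$

Sum over $i$ and change signs. ∎

**Lemma 5 (A limit on weight collapse).** For $\omega_i=\bar w_i(1-\bar w_i)$ and $K\ge2$, we have $0<b\le1$ and

$$1/b\le3+6\,\mathbb E_\nu\|F^{\rm path}\| .$$

*Proof.* Each $\bar w_i$ lies in $(0,1)$ and they sum to one, so $0<b\le1$.

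Let $J=\{1,\dots,\lfloor K/2\rfloor\}$, and view $h=\sum_{i\in J}\bar w_i$ as a function on $\mathbb R^{Kd}$. By symmetry, $\mathbb Eh=|J|/K\in[\frac13,\frac12]$. Also,

$$h(1-h)=\sum_{i\in J,\ j\notin J}\bar w_i\bar w_j\le\tfrac12\sum_{i\ne j}\bar w_i\bar w_j=\tfrac12\sum_i\omega_i .$$

Since $|h-\mathbb Eh|\le1$, it follows that

$$\mathbb E|h-\mathbb Eh|\ge\operatorname{Var}h=\mathbb Eh\,(1-\mathbb Eh)-\mathbb E[h(1-h)]\ge\tfrac29-\tfrac b2 .$$

Next, $\nabla_{z_j}h=\bar w_j(\mathbf 1\{j\in J\}-h)\nabla a(Z_j)$. Whether or not $j\in J$, we have $|\mathbf 1\{j\in J\}-h|\le1-\bar w_j$. Moreover, $\|\nabla a\|\le\|F^{\rm path}\|$. Hence

$$\|\nabla h\|\le\sum_j\omega_j\|F^{\rm path}(Z_j)\| .$$

Now (F2) yields $\frac29-\frac b2\le\sqrt{\pi/2}\ b\,\mathbb E_\nu\|F^{\rm path}\|$. Rearrange and use $\frac92\sqrt{\pi/2}<6$. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Theorem 1

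**A common estimate.** Let $G$ be either reparameterization gradient and let $F$ be its field. Then $\langle G(z),\Delta\rangle$ differs from $H(z)$ by a constant, and its Gaussian mean is $\langle\nabla f,\Delta\rangle$. Condition (2) gives the hypotheses of Lemma 3. If $D\ge6\chi\delta$, then (4) and $\chi\ge1$ give

$$\mathbb E_\nu\langle G,\Delta\rangle\ge\lambda D^2\Big(1-\frac{1+\sqrt2}6-\frac1{36}\Big)\ge\frac{\lambda D^2}2 . \tag{6}$$

**Pathwise alignment.** Here $b=1$ and $\delta^2=2\log K$. The assumption $D^2\ge72\chi^2\log K$ is exactly $D\ge6\chi\delta$, so (6) applies.

**RWS alignment.** Take $\omega_i=\bar w_i(1-\bar w_i)$. Lemma 5 and (5) give

$$1/b\le3+6\ell(D+\sqrt d+\delta)\le9\ell(\sqrt d+D)(1+\delta). \tag{7}$$

Multiply by $K$, take logarithms, and use $\log(1+\delta)\le\delta\le1+\delta^2/4$. By (3),

$$\delta^2/2\le\log\big(9K\ell(\sqrt d+D)\big)+1+\delta^2/4 .$$

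Since $9e<25$, this implies $\delta^2\le4\log(25K\ell(\sqrt d+D))$.

Put $y=D/\chi$. Then $\sqrt d+D\le\chi\sqrt d\,(1+y)$, so

$$36\delta^2\le144\log(25K\ell\chi\sqrt d)+144\log(1+y).$$

The first term is at most $y^2/2$ by assumption. The assumption also gives $y^2\ge288\log50>32^2$. For $y\ge32$ we have $144\log(1+y)\le y^2/2$, because this holds at $32$ and $\log(1+y)/y^2$ decreases. Hence $6\chi\delta\le D$.

The first inequality in (7) now gives

$$1/b\le3+6\ell\sqrt d+7\ell D\le9\ell(\sqrt d+D).$$

By Lemma 4 and (6),

$$\langle\mathbb Eg,\Delta\rangle=b\,\mathbb E_\nu\langle G^{\rm path},\Delta\rangle\ge\frac{\lambda D^2}{18\ell(\sqrt d+D)} .$$

**Second moments.** For RWS,

$$\|\psi(z)\|^2\le\kappa\big(\|z\|^2+\|zz^\top-I\|_F^2\big)\le\kappa(\|z\|^4+d).$$

By convexity and Lemma 2,

$$\mathbb E\|g\|^2\le\mathbb E\sum_i\bar w_i\|\psi(Z_i)\|^2\le82\kappa n^2 . \tag{8}$$

For a pathwise estimator,

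$$\|F(z)\|\le\|\mathbb EF(Z)\|+\ell\,\mathbb E\|z-Z\|\le\ell(D+\sqrt d+\|z\|).$$

In both versions, $\|G(z)\|\le\|F(z)\|\sqrt{1+\|z\|^2}+\|S^{-1}\|_F$, and $\|S^{-1}\|_F\le\ell\sqrt d$. Thus

$$\|g\|\le\ell(D+2\sqrt d)\sqrt{1+M^2}+\ell(1+M^2).$$

Lemma 2 bounds the $L^2$ norm of the right side by $\ell(3\sqrt nD+15n)$. ∎

### C.2 Proof of Claim 1

Apply Lemma 3 with $\omega_i=\bar w_i$, $F(z)=S^{-1}z$, $\ell=\sqrt\kappa$ and any $\Delta$ of norm one. Here $b=1$ and $\mathbb EH(Z)=\operatorname{tr}(S^{-1}U)$. For $K\ge2$, inequality (4) gives

$$|\langle\mathbb Eg,\Delta\rangle|\le\sqrt\kappa\Big((1+\sqrt2)\sqrt{2\log K}+2\log K\Big)\le7\sqrt\kappa\log K .$$

∎

## Appendix D: Proof of Theorem 2

By Lemma 1(a), the problem defining $\hat\theta$ is strongly convex. Put $\Delta=\theta-\hat\theta=(u,U)$ and $D=\|\Delta\|$. Both scale matrices lie between $0$ and $I$, so $\|U\|_{\rm op}\le1$.

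The mean is unconstrained, so optimality of $\hat\theta$ gives

$$\langle\nabla f(\hat\theta),\Delta\rangle\ge2\kappa D^2,\qquad\nabla_mf(\hat\theta)=2\kappa u .$$

By Lemma 1(a), $\langle\nabla f(\theta),\Delta\rangle\ge\kappa D^2$ and $\|\nabla_mf(\theta)\|\le3\kappa D$. Thus (2) holds with $\lambda=\kappa$, $\ell=3\kappa$ and $\chi=3$. The thresholds in Theorem 1 are then the stated values of $\rho^2$.

If $D\ge\rho$, Theorem 1 gives $\langle\mathbb Eg,\Delta\rangle>0$. At a fixed point this inner product is nonpositive, which proves (i).

For (ii), let $\Psi(\theta)=f(\hat\theta)+\kappa\|\theta-\hat\theta\|^2$, so that $0\le\Psi\le f$. Let $\theta^+$ be the next iterate. Since projection is nonexpansive,

$$\Psi(\theta^+)\le f(\hat\theta)+\kappa\|\theta^+-\hat\theta\|^2\le\Psi(\theta)-2\kappa\gamma\langle g,\Delta\rangle+\kappa\gamma^2\|g\|^2 .$$

Suppose $D\ge\rho$.

- For RWS we have $\rho>108$. Theorem 1 gives $\langle\mathbb Eg,\Delta\rangle\ge D/(108\sqrt d)\ge1/\sqrt d$. The stepsize bound gives $\gamma\,\mathbb E\|g\|^2\le1/\sqrt d$.
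- For a pathwise estimator we have $D^2\ge2$. Theorem 1 gives $\langle\mathbb Eg,\Delta\rangle\ge\kappa D^2/2$ and $\mathbb E\|g\|^2\le(54\kappa nD)^2$. The stepsize bound gives $\gamma\,\mathbb E\|g\|^2\le\kappa D^2/2$.

In both cases $\mathbb E\Psi(\theta^+)\le\Psi(\theta)-\kappa\gamma/\sqrt d$. Therefore

$$\Psi(\theta^{t\wedge\tau})+\frac{\kappa\gamma}{\sqrt d}(t\wedge\tau)$$

is a nonnegative supermartingale. This gives $\mathbb E(t\wedge\tau)\le\sqrt d\,f(\theta^0)/(\kappa\gamma)$. Let $t\to\infty$. ∎

## Appendix E: Strongly log-concave case

### E.1 From alignment to convergence

The next lemma applies the Biased ABC argument of Demidovich et al. (2023, Theorem 4) to the squared distance from a ball. This choice of objective makes the drift inside the ball irrelevant.

**Lemma 6.** Consider projected SGD on a closed convex set containing $\theta^\circ$. Let $\rho\ge0$ and $\beta>0$. Suppose that $\mathbb E\|g(\theta)\|^2\le C$ on the set, and that

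$$\langle\mathbb Eg(\theta),\theta-\theta^\circ\rangle\ge\beta\|\theta-\theta^\circ\|^2\quad\text{whenever }\|\theta-\theta^\circ\|\ge\rho .$$

Then conclusions (ii) and (iii) of Theorem 3 hold with $\theta^\circ$ in place of $\theta^*$.

*Proof.* Put $D=\|\theta-\theta^\circ\|$ and $\Phi(\theta)=\frac12(D-\rho)_+^2$. This is half the squared distance to a convex set, so it is $1$-smooth. Its gradient is zero for $D\le\rho$ and equals $(1-\rho/D)(\theta-\theta^\circ)$ otherwise. Hence

$$\langle\nabla\Phi,\mathbb Eg\rangle\ge\beta\|\nabla\Phi\|^2=2\beta\Phi .$$

This is Biased ABC for $\Phi$, with $A=B=c=0$. Projection does not increase $D$, so it does not increase $\Phi$. Writing $\Phi_t=\Phi(\theta^t)$, we obtain

$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le(1-2\beta\gamma_t)\Phi_t+\tfrac12C\gamma_t^2 .$$

For Robbins–Monro stepsizes, (F4) shows that $\Phi_t$ converges and $\sum\gamma_t\Phi_t<\infty$ almost surely. The limit must be zero.

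For $\gamma_t=1/(\beta(t+2))$, take expectations and multiply by $(t+1)(t+2)$:

$$(t+1)(t+2)\,\mathbb E\Phi_{t+1}\le t(t+1)\,\mathbb E\Phi_t+\frac C{2\beta^2}.$$

Summing over $t<T$ gives $\mathbb E\Phi_T\le C/(2\beta^2(T+1))$. ∎

### E.2 Proof of Theorem 3

By Lemma 1(b), $\theta^*\in\Theta$. For $\theta\in\Theta$, put $\Delta=\theta-\theta^*=(u,U)$. Then $\|U\|_{\rm op}\le1$ and $D\le2R+\sqrt d$.

Since $\theta^*$ is an unconstrained minimizer within its family, $\nabla_mf(\theta^*)=0$ and $\langle\nabla f(\theta^*),\Delta\rangle=0$. Lemma 1 now gives

$$\langle\nabla f(\theta),\Delta\rangle\ge D^2,\qquad\|\nabla_mf(\theta)\|\le\kappa D .$$

Apply Theorem 1 with $\lambda=1$ and $\ell=\chi=\kappa$. Its thresholds are the values of $\rho^2$ in Table 2. The values of $\beta$ and $C$ follow from

$$\sqrt d+D\le2(\sqrt d+R),\qquad3\sqrt nD+15n\le6R\sqrt n+18n\le21(n+R^2).$$

For $D\ge\rho$ we have $\langle\mathbb Eg,\Delta\rangle\ge\beta D^2>0$, which proves (i). Lemma 6 gives (ii) and (iii). ∎

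## Appendix F: Proofs for Section 6.3

### F.1 Proof of Theorem 4

**The inclusive objective.** Direct integration gives $\int e^{-v}=\frac34\sqrt{2\pi}$. Each coordinate of $p$ has mean $m_0=1/\sqrt{2\pi}$ and variance $\sigma^2=\frac34-\frac1{2\pi}$, so $0.768<\sigma<0.769$. By moment matching, $\theta^{\rm inc}=(m_0\mathbf 1,\sigma I)$. This point lies in $\Theta$ for all three families.

Write $h(\theta)=\mathrm{KL}(p\|q_\theta)$, and let $\theta=\theta^{\rm inc}+(u,U)\in\Theta$. Work in an eigenbasis of $U$, with eigenvalues $\lambda_j$, and put $s_j=\sigma+\lambda_j\in[\frac12,1]$. Then

$$h(\theta)=\text{const}+\sum_j\Big(\frac{\sigma^2+u_j^2}{2s_j^2}+\log s_j\Big).$$

Differentiating along the ray from $\theta^{\rm inc}$ gives

$$\langle\nabla h(\theta),\theta-\theta^{\rm inc}\rangle=\sum_j\frac{\sigma u_j^2+(s_j+\sigma)\lambda_j^2}{s_j^3}\ge\sigma\|\theta-\theta^{\rm inc}\|^2. \tag{9}$$

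Integrating along the same ray gives

$$h(\theta)-h(\theta^{\rm inc})\ge\tfrac\sigma2\|\theta-\theta^{\rm inc}\|^2. \tag{10}$$

**The exclusive minimizer is feasible.** Write $t_-=\max(-t,0)$, so that $v'(t)=t-3t_-$. The condition $\nabla_mf(\theta^*)=0$ reads

$$m_j^*=3\,\mathbb E(m_j^*+Y_j)_-,$$

where $Y_j$ is a centered Gaussian with variance at most one. Thus $m_j^*\ge0$. If $m_j^*\ge1$, the bound $(1+y)_-\le y^2/4$ would give $m_j^*\le3/4$, a contradiction. Hence $\|m^*\|\le\sqrt d$, and Theorem 3 applies.

**The minimizers are far apart.** Let $\zeta\sim\mathcal N(0,1)$. Bounding its density by $1/\sqrt{2\pi}$ gives

$$\mathbb P(m_0+\sigma\zeta<0)\ge\frac12-\frac1{2\pi\sigma}>0.29 .$$

So $\mathbb Ev''(m_0+\sigma\zeta)>1.87$. For the unit direction $e=(0,I/\sqrt d)$,

$$\langle\nabla f(\theta^{\rm inc}),e\rangle=\sqrt d\,\big(\sigma\,\mathbb Ev''(m_0+\sigma\zeta)-1/\sigma\big)>\sqrt d/8 .$$

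On the other hand, $\langle\nabla f(\theta^*),e\rangle=0$. Since $\nabla f$ is $8$-Lipschitz on $\Theta$, we get $\|\theta^{\rm inc}-\theta^*\|\ge\sqrt d/64$.

**Part (i).** Choose $c_1$ small and $d_0$ large enough that both radii in Table 2 are at most $\sqrt d/128$. Theorem 3(ii) then gives $\liminf_t\|\theta^t-\theta^{\rm inc}\|\ge\sqrt d/128$. Apply (10) and use $\sigma/(2\cdot128^2)>1/50000$.

**Part (ii).** Here the usual small-bias argument works. Fix $\theta\in\Theta$ and put $w=p/q_\theta$. A particle selected with probabilities $\bar w_i$ has density

$$r(x)=p(x)\,\mathbb E\frac K{w(x)+\sum_{j=2}^Kw(X_j)}\ge p(x)\frac K{w(x)+K},$$

where $X_j\sim q_\theta$. The inequality follows from Jensen's inequality and $\mathbb Ew(X_j)=1$. Consequently,

$$\tfrac12\int|r-p|\le\mathbb E_p\frac w{w+K}\le K^{-1/16}\,\mathbb E_pw^{1/16}.$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. We have $p\le(4/3)^d\varphi$. Since $\det S\le1$, $\|S^{-1}\|_{\rm op}\le2$ and $\|m\|^2\le d$,

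$$w(x)\le(4/3)^de^{2\|x-m\|^2}\le(4/3)^de^{4\|x\|^2+4d}.$$

Therefore

$$\mathbb E_pw^{1/16}\le(4/3)^{17d/16}e^{d/4}2^{d/2}\le e^d .$$

For $K\ge e^{32d}$, this gives $\int|r-p|\le2K^{-1/32}$.

View the score $\psi$ as a function of $x$. Then $\mathbb Eg=-\int\psi\,r$ and $\nabla h=-\int\psi\,p$. By (8), $\mathbb E_r\|\psi\|^2=O(n^2)$. Also $\mathbb E_p\|\psi\|^2=O(d^2)$, because $\|z\|\le2(\|x\|+\sqrt d)$ and $\mathbb E_p\|X\|^4=O(d^2)$. By Cauchy–Schwarz,

$$\|\mathbb Eg-\nabla h\|\le\Big(\int|r-p|\Big)^{1/2}\Big(\int\|\psi\|^2(r+p)\Big)^{1/2}\le\epsilon,$$

where $\epsilon=cK^{-1/64}\log K$ for an absolute constant $c$. This bound is uniform on $\Theta$.

By (9), Lemma 6 applies with $\theta^\circ=\theta^{\rm inc}$, $\beta=\sigma/2$ and $\rho=2\epsilon/\sigma$. ∎

### F.2 Proof of Claim 2

Write $S=sI$. The exclusive minimizer has $m=0$ and $s^2=2/5$.

For fixed $s$, the quantity $\log\int p^\alpha q_\theta^{1-\alpha}$ equals its value at $m=0$ minus a positive definite quadratic form in $m$. Its value at $m=0$ is

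$$\frac d4\sum_{y\in\{s^2,\,4s^2\}}\big(\alpha\log y-\log(1-\alpha+\alpha y)\big).$$

This is strictly concave in $\log s^2$. Its derivative with respect to $\log s^2$ is

$$\frac{\alpha d}4\sum_{y\in\{s^2,\,4s^2\}}\Big(1-\frac y{1-\alpha+\alpha y}\Big).$$

At $s^2=2/5$ the two values of $y$ average to one. The function $y/(1-\alpha+\alpha y)$ is strictly concave and equals one at $y=1$, so the derivative is positive there. At $s=1$ the derivative is negative.

The maximizer $s_\alpha$ therefore lies in $(\sqrt{2/5},1)$ and does not depend on $d$. Take $c_\alpha=s_\alpha-\sqrt{2/5}$. ∎

## Appendix G: Proof of Theorem 5

The expectation defining $\sigma_0$ is continuous in $(\eta,e)$, and it is positive by minimality. By compactness, $\sigma_0>0$ and $C<\infty$.

Put $\Delta=\eta-\eta^*$, $g=-\sum_i\bar w_i(\phi(X_i)-\mathbb E_\eta\phi)$ and $a_i=\log(p/q_\eta)(X_i)$. Then $a_i=-\langle\Delta,\phi(X_i)\rangle+\text{const}$, so

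$$\langle\Delta,g\rangle=\sum_i\bar w_ia_i-\mathbb Ea_1 .$$

The entropy of $\bar w$ is at most $\log K$. Hence

$$\sum_i\bar w_ia_i=\log\sum_ie^{a_i}+\sum_i\bar w_i\log\bar w_i\ge\log\Big(\frac1K\sum_ie^{a_i}\Big).$$

As in Burda et al. (2016), write $\frac1K\sum_ie^{a_i}$ as the average of $(e^{a_i}+e^{a_j})/2$ over all pairs, and use concavity of the logarithm. This gives

$$\langle\Delta,\mathbb Eg\rangle\ge\mathbb E\log\frac{e^{a_1}+e^{a_2}}2-\mathbb Ea_1=\mathbb E\log\cosh\frac{a_1-a_2}2\ge\log\cosh(\sigma_0\|\Delta\|).$$

The last step uses Jensen's inequality and the definition of $\sigma_0$.

The function

$$\frac{\log\cosh y}{y^2}=\int_0^1\frac{\tanh(ty)}y\,dt$$

decreases on $y>0$, because $\tanh$ is concave there and vanishes at zero. Since $\|\Delta\|\le D_0$, we conclude that $\langle\Delta,\mathbb Eg\rangle\ge\beta\|\Delta\|^2$.

Finally, $\mathbb E\|g\|^2\le\sum_i\mathbb E\|\phi(X_i)-\mathbb E_\eta\phi\|^2\le C$. Apply Lemma 6 with $\rho=0$. ∎
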